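# Wasserstein-Penalized Control with Ambiguous Sensor Noise: An Exact Minimax Filter and a Threshold for White-Noise Worst Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies finite-horizon linear-quadratic control with partial observations. An adversary who sees only past inputs and outputs chooses the laws of the initial state, the disturbances and the sensor noise, and pays a squared Wasserstein penalty relative to nondegenerate Gaussian nominal laws. The distributionally robust Kalman filter of Jang, Hakobyan and Yang is optimal for one estimation step at a time. We solve the game over the whole horizon and over all measurable controllers.

If the output matrix is nonzero, sensor ambiguity lets the adversary read the state from the outputs at arbitrarily small cost. Under a Riccati condition on the penalties, the minimax value is therefore given by one semidefinite program of size linear in the horizon $T$. When the value is finite, a filter of the plant's order attains it.

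We then add known Gaussian sensor noise of standard deviation $\sigma\le1$. Suppose the system is stabilizable and detectable with nonzero state and output matrices, the weights are positive definite, the nominal covariances are uniformly bounded above and below, and the common penalty $\lambda$ is large. A white Gaussian worst case gives the exact value when $\lambda\sigma$ exceeds one constant, and underestimates it by $\Theta(T/\lambda)$ when $\lambda\sigma$ is below another. Neither constant depends on $T$.

## 1 Introduction

A linear-quadratic-Gaussian (LQG) controller applies a Riccati gain to a Kalman estimate. Its design requires the noise laws, which in practice are estimated from data. Distributionally robust (DR) control accounts for the estimation error by letting an adversary choose laws near the nominal ones.

Jang, Hakobyan and Yang [1] apply this approach when the initial state, the disturbances and the sensor noise are all ambiguous. Their DR Kalman filter [1, Theorem 2] solves a one-step minimax estimation problem at each time, with the prior held fixed and the disturbance law taken as known. Their guaranteed cost [1, Proposition 2] holds with the initial and sensor laws fixed at particular Gaussians. This leaves open which controller is optimal when the adversary coordinates all the laws over the horizon.

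In this work, we answer that question for penalized ambiguity. There are three main results.

1. **The adversary can read the state** (Proposition 1). Suppose all the sensor noise is ambiguous and the output matrix is nonzero. Against every controller, an adversary restricted to outputs does as well as one who sees the state and uses laws with densities. This holds for arbitrary nominal laws, with penalties or with balls of any positive radii.

2. **The game has an exact recursive solution** (Theorem 1). In the same model, with nondegenerate Gaussian nominal laws and a Riccati condition, one semidefinite program (SDP) gives the minimax value. If that value is finite, the multipliers of the SDP give the gains of a minimax filter. Proposition 2 covers the formulation of [1], with a Gelbrich penalty on the disturbances and balls for the other laws, provided the laws in the balls keep their nominal means.

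3. **White-noise worst cases have a threshold** (Theorem 2). Under the regularity conditions listed in the abstract, a known Gaussian noise floor of order $1/\lambda$ is necessary and sufficient for the horizon-wide white-noise solution to be a saddle point. Below that level, and in particular with no floor, every controller exceeds the white-noise value by order $T/\lambda$.

For hard balls on the disturbance laws we obtain a guaranteed cost, but not an optimal controller.

### 1.1 Related work

The Riccati recursion used here is due to Kim and Yang [3]. Hakobyan and Yang [2] carried it to partial observations with known Gaussian sensor noise, and [1] added the one-step estimator of [8].

Taşkesen et al. prove that linear policies are optimal for independent zero-mean noise in stagewise balls [4], and for noise with vanishing cross second moments [5]. Both conditions exclude the feedback that drives our results. Schöbi et al. [6] treat stationary laws and show that equilibria can disappear when the means are free.

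Nylöf et al. [7] prove affine optimality for a single ball around the law of the whole noise trajectory, and Kargin et al. [9] treat the corresponding filtering problem. There the adversary faces no information constraint. Acciaio, Hou and Kolleck [10] use an adapted Wasserstein ball for filtering, but fix the conditional-mean structure.

Başar [11] studies certainty equivalence when both players share a noisy measurement and the noise laws are fixed. Our game with a state-observing adversary is a relative of mixed $H_2/H_\infty$ control [12]. The new point is that freedom to choose the laws changes what the adversary can observe.

Several proof devices are borrowed. Signalling by quantization goes back to Witsenhausen [13]. We use Shannon's random codebooks, dithered information embedding [14], and parity relations from fault detection [15]. Lemma 3 is a filtering version of the principle that Gaussian smoothing turns a transport bound into an entropy bound [16].

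## 2 Problem setup

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t+n_t,\tag{1}$$
with $x_t\in\mathbb R^{n_x}$ and $y_t\in\mathbb R^{n_y}$. The laws of $x_0$, $w_t$ and $v_t$ are ambiguous. The *noise floor* $n_t\sim\mathcal N(0,\sigma^2I)$ has a known law and is independent of $x_t$, $v_t$ and the past. The model of [1] has $\sigma=0$.

For $T\ge1$, $Q,Q_f\succeq0$ and $R\succ0$, the cost is
$$J_c=\mathbb E\Big[|x_T|_{Q_f}^2+\sum_{t=0}^{T-1}\big(|x_t|_Q^2+|u_t|_R^2\big)\Big].$$
The information at time $t$ is $I_t=(y_0,\dots,y_t,u_0,\dots,u_{t-1})$, and $I_{-1}$ is empty.

**Notation.** We write $|x|_M^2=x^\top Mx$ for any symmetric $M$, and $\|z\|^2=\sum_t\mathbb E|z_t|^2$ for a random sequence. Put $w_{-1}=x_0$, so that stage $t=0,\dots,T$ draws the pair $(w_{t-1},v_t)$. The variable $v_T$ does not affect $J_c$ and only makes the stages alike. For laws, covariances and penalties, an unprimed symbol with index $t$ refers to $w_{t-1}$ and a primed one to $v_t$.

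### 2.1 Wasserstein and Gelbrich distances

Let $W_2$ be the Euclidean type-2 Wasserstein distance. For laws with moments $(\mu,\Sigma)$ and $(\hat\mu,\hat\Sigma)$, the Gelbrich distance $G$ is given by
$$G^2=|\mu-\hat\mu|^2+\min\Big\{\operatorname{Tr}(\Sigma+\hat\Sigma-2Y):\begin{bmatrix}\Sigma&Y\\Y^\top&\hat\Sigma\end{bmatrix}\succeq0\Big\}.\tag{2}$$
It satisfies $G\le W_2$ [18].

**Assumption 1.** The nominal laws are $\hat{\mathbb Q}_t=\mathcal N(\hat w_{t-1},\hat\Sigma_t)$ and $\hat{\mathbb Q}'_t=\mathcal N(\hat v_t,\hat\Sigma'_t)$, with $\hat\Sigma_t,\hat\Sigma_t'\succ0$.

### 2.2 Minimax problem

The set $\Pi$ consists of all Borel policies $u_t=\pi_t(I_t)$. An adversarial policy $\gamma\in\Gamma$ is a sequence of Borel maps from $I_{t-1}$ to a pair of laws $(\mathbb P_t,\mathbb P'_t)$ with second moments $O(1+|I_{t-1}|^2)$. Given the past, $w_{t-1}$ and $v_t$ are drawn independently from these laws. For penalties $\lambda_t,\lambda_t'>0$, define
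$$J^\lambda(\pi,\gamma)=J_c-\mathbb E\sum_{t=0}^T\big[\lambda_tW_2^2(\mathbb P_t,\hat{\mathbb Q}_t)+\lambda'_tW_2^2(\mathbb P'_t,\hat{\mathbb Q}'_t)\big],$$
$$J^\star=\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma}J^\lambda(\pi,\gamma).\tag{3}$$
All terms are finite when $u$ is square integrable. Otherwise we set $J^\lambda=+\infty$.

We also use a larger class of adversaries. An *informed* policy may base its stage-$t$ laws on all variables up to time $t-1$, including the states, and on a private random *key* drawn at the start. We evaluate $J^\lambda$ for an informed policy only when its expected penalty is finite.

## 3 Tractable solution to the control and estimation problem

We first describe the form of the controller and determine what the adversary can observe. We then solve (3) and compare the solution with its white-noise counterpart. All proofs are in the appendix.

### 3.1 Riccati recursion and filter

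Let $V_T(x)=|x|^2_{Q_f}$ and $V_t(x)=\min_u\max_m f_t(x,u,m)$, where
$$f_t(x,u,m)=|x|_Q^2+|u|_R^2-\lambda_{t+1}|m|^2+V_{t+1}(Ax+Bu+\hat w_t+m).$$
Let $P_t\succeq0$ be the matrix of the quadratic part of $V_t$, and put $S_t=Q+A^\top P_{t+1}A-P_t$. The next condition is [1, Assumption 1], extended to the initial state.

**Assumption 2.** $\lambda_tI\succ P_t$ for $t=0,\dots,T$.

Under this assumption, $f_t(x,\cdot,\cdot)$ is strictly convex–concave and has a unique saddle point $(k_t(x),h_t(x))$, affine in $x$. These are the control law and the worst-case mean shift of [1, 2]. Let $h_{-1}$ maximize $V_0(\hat w_{-1}+m)-\lambda_0|m|^2$, and let $V_{-1}$ be the maximum.

Any gains $L_t$ define a filter
$$\begin{aligned}
\bar x_t&=\bar x_t^-+L_t\nu_t,\qquad \nu_t=y_t-C\bar x_t^--\hat v_t,\\
\bar x_{t+1}^-&=A\bar x_t+Bu_t+\hat w_t+h_t(\bar x_t),\qquad \bar x_0^-=\hat w_{-1}+h_{-1},
\end{aligned}\tag{4}$$
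and a controller $u_t=k_t(\bar x_t)$.

### 3.2 What the adversary can observe

**Proposition 1.** *Let $\sigma=0$ and $C\ne0$, and let the nominal laws be arbitrary with finite second moments. Fix $\pi\in\Pi$ and an informed policy $\gamma$ whose laws have Lebesgue densities.*

*(i) If $\gamma$ has finite expected penalty, then $J^\lambda(\pi,\gamma)\le\sup_{\Gamma}J^\lambda(\pi,\cdot)$.*

*(ii) Suppose the laws of $\gamma$ lie in Wasserstein balls of positive radii around the nominal laws. Then $J_c(\pi,\gamma)$ is at most the supremum of $J_c(\pi,\cdot)$ over the policies in $\Gamma$ that respect the same balls.*

The adversary replaces each law by the empirical law of a large private sample. Each output then tells it which sample points were drawn. Averaged over the sample, the noise law is unchanged, so the controller gains nothing.

### 3.3 Unified SDP and algorithm

Consider a random vector $(e,\xi,\zeta,\hat g,\hat g')$. Its parts represent the previous estimation error, the unpredicted parts of $w_{t-1}$ and $v_t$, and the nominal noises coupled to them. At $t=0$ the part $e$ is absent. Put $e^-=Ae+\xi$, $\nu=Ce^-+\zeta$, and
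$$\ell_t=|e|^2_{Q-P_{t-1}}+|e^-|^2_{P_t}-\lambda_t|\xi-\hat g|^2-\lambda'_t|\zeta-\hat g'|^2.$$
Write $\mathbb E_Z$ for expectation when this vector has second-moment matrix $Z$. Expectations of quadratic expressions are linear in $Z$, so the following is an SDP:
$$\sup_{Z_0,\dots,Z_T\succeq0}\ \sum_{t=0}^T\mathbb E_{Z_t}\ell_t\tag{5}$$
subject to, for all $t$,
$$\begin{gathered}
\mathbb E_{Z_t}\hat g\hat g^\top=\hat\Sigma_t,\qquad \mathbb E_{Z_t}\hat g'\hat g'^\top=\hat\Sigma'_t,\\
\mathbb E_{Z_t}\hat g\,[e^\top\ \zeta^\top\ \hat g'^\top]=0,\qquad \mathbb E_{Z_t}\hat g'\,[e^\top\ \xi^\top]=0,
\end{gathered}\tag{6}$$
and, for $t<T$,
$$\mathbb E_{Z_t}\begin{bmatrix}e^-\\\nu\end{bmatrix}\begin{bmatrix}e^-\\\nu\end{bmatrix}^\top-\begin{bmatrix}\mathbb E_{Z_{t+1}}ee^\top&0\\0&0\end{bmatrix}\succeq0.\tag{7}$$

**Theorem 1 (Minimax filter).** *Let $\sigma=0$ and $C\neq0$, and suppose Assumptions 1 and 2 hold. Let $\mathrm{val}\in(-\infty,\infty]$ be the value of (5)–(7). Then*
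$$J^\star=V_{-1}+\mathrm{val}.$$
*If $\mathrm{val}<\infty$, the constraints (7) have optimal Lagrange multipliers $\Omega_t\succeq0$. Partition them as in (7), and let $\pi^\star$ be the controller $u_t=k_t(\bar x_t)$ with filter (4) and gains*
$$L_t=-(\Omega_t^{11})^\dagger\,\Omega_t^{12}.\tag{8}$$
*Then $\pi^\star$ attains the infimum in (3). Moreover, $J^\lambda(\pi^\star,\gamma)\le J^\star$ for every informed $\gamma$.*

The algorithm has an offline and an online stage. Offline, run the Riccati recursion, solve the SDP and compute (8). Online, run (4) and apply $k_t(\bar x_t)$. The SDP has $T+1$ matrix variables of order at most $3n_x+2n_y$, each coupled only to its neighbours.

Two features distinguish it from the SDPs of [1, Proposition 1]. The stages are optimized jointly, and the new noise may be correlated with the previous estimation error. Proposition 1 shows that the adversary can realize this correlation.

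**Proposition 2.** *Theorem 1 remains true under either or both of the following changes.*

*(i) Any of the Wasserstein penalties are replaced by Gelbrich penalties. The corresponding nominal laws may then be arbitrary with positive definite covariance.*

*(ii) The laws of $x_0$ and $v_t$ carry no penalty, but must have their nominal means and lie in Wasserstein balls of radii $\theta_{x_0},\theta_v>0$. In this case set $\lambda_0=\lambda_t'=0$, $h_{-1}=0$ and $V_{-1}=V_0(\hat w_{-1})$. Require Assumption 2 only for $t\ge1$, and add to (6) the constraints*
$$\mathbb E_{Z_0}|\xi-\hat g|^2\le\theta_{x_0}^2,\qquad\mathbb E_{Z_t}|\zeta-\hat g'|^2\le\theta_v^2,\qquad\mathbb E_{Z_t}\zeta\,[e^\top\ \xi^\top]=0.$$

### 3.4 Threshold for the white-noise solution

A noise floor blurs the fine structure through which the adversary reads the state. We now determine how large the floor must be to prevent this.

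**Assumption 3.** $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $\sigma\in[0,1]$. All penalties equal $\lambda$. All nominal covariances have eigenvalues in $[\underline s,\bar s]$, with $\underline s>0$.

Consider the following equations for covariances $(\Sigma_t,\Sigma_t')_{t=0}^T$. The forward pass is the Kalman recursion from $X_0^-=\Sigma_0$:
$$\begin{gathered}
L_t=X_t^-C^\top(CX_t^-C^\top+\Sigma_t'+\sigma^2I)^{-1},\qquad M_t=I-L_tC,\\
X_{t+1}^-=AM_tX_t^-A^\top+\Sigma_{t+1}.
\end{gathered}\tag{9}$$
The backward pass starts from $\Theta_T=0$:
$$\begin{gathered}
\Theta_t=S_t+A^\top M_{t+1}^\top\Theta_{t+1}M_{t+1}A,\\
F_t=P_t+M_t^\top\Theta_tM_t,\qquad F_t'=L_t^\top\Theta_tL_t.
\end{gathered}\tag{10}$$
With $D_t=(I-F_t/\lambda)^{-1}$ and $D'_t=(I-F'_t/\lambda)^{-1}$, the best-response formula of [8] closes the system:
$$\Sigma_t=D_t\hat\Sigma_tD_t,\qquad\Sigma'_t=D'_t\hat\Sigma'_tD'_t.\tag{11}$$
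This is the horizon-wide version of the DR Kalman filter of [1], which weights the estimation error by $S_t$ alone.

Let $\pi^\circ$ be the controller $u_t=k_t(\bar x_t)$ with gains (9). Let $\gamma^\circ\in\Gamma$ run the same filter and choose Gaussian laws with covariances (11). Its means are $\hat w_{-1}+h_{-1}$, $\hat w_t+h_t(\bar x_t)$ and $\hat v_t$. Define
$$J^\circ=V_{-1}+\sum_{t=0}^T\operatorname{Tr}(F_tD_t\hat\Sigma_t)+\sum_{t=0}^T\operatorname{Tr}(F_t'D_t'\hat\Sigma_t'+\sigma^2F_t').$$

**Theorem 2 (Threshold).** *Suppose Assumptions 1 and 3 hold. There are positive constants $\bar\lambda,c_1,\dots,c_4$, depending only on $A,B,C,Q,Q_f,R,\underline s,\bar s$, such that the following holds for all $T$ and all $\lambda\ge\bar\lambda$.*

*Assumption 2 is satisfied, and (9)–(11) have a unique solution with eigenvalues in $[\underline s/2,2\bar s]$. For this solution:*

*(a) $J^\circ\le J^\star\le J^\circ+c_1T/\lambda$.*

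*(b) If $\lambda\sigma\ge c_2$, then $(\pi^\circ,\gamma^\circ)$ is a saddle point of (3), and $J^\star=J^\circ$.*

*(c) If $\lambda\sigma\le c_3$, $A\ne0$, $C\neq0$ and $Q,Q_f\succ0$, then $J^\star\ge J^\circ+c_4T/\lambda$.*

*(d) If $S_t\succeq0$ for all $t$, then $\sup_\Gamma\inf_\Pi J^\lambda=J^\circ$. Under the further hypotheses of (c), the game therefore has no saddle point.*

Part (a) also gives a horizon-independent condition for finiteness in Theorem 1. Part (d) identifies $J^\circ$ as the value when the controller is told the adversary's policy and can compute true conditional means. Below the threshold, that knowledge is worth order $1/\lambda$ per stage.

## 4 Performance guarantees

In this section, $\sigma=0$, $C\ne0$ and Assumption 2 holds. The nominal laws are arbitrary with positive definite covariances. The controller $\pi^\star$ and value $J^\star$ are those of Proposition 2(i), with Gelbrich penalties on all laws.

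### 4.1 Guaranteed cost property

**Proposition 3.** *Suppose $J^\star<\infty$. If an informed policy $\gamma$ satisfies $\mathbb E\,G^2(\mathbb P_t,\hat{\mathbb Q}_t)\le\theta_t^2$ and $\mathbb E\,G^2(\mathbb P'_t,\hat{\mathbb Q}'_t)\le\theta_t'^2$ for all $t$, then*
$$J_c(\pi^\star,\gamma)\le J^\star+\sum_{t=0}^T(\lambda_t\theta_t^2+\lambda_t'\theta_t'^2).$$

This covers all laws in the corresponding Wasserstein balls. Unlike [1, Proposition 2], it lets the initial and sensor laws vary, including their means.

### 4.2 Out-of-sample performance guarantee

Since Proposition 3 involves only two moments, the moment-based calibration of [17] applies.

**Corollary 1.** *Let the true noises be independent, each with covariance at least $\underline sI\succ0$ and fourth central moment at most $m_4$. From $N$ independent samples of each, take as nominal moments the sample mean and the sample covariance plus $I/N$. Fix the penalties in advance. With probability at least $1-\beta$, either $J^\star=\infty$ or the true cost of $\pi^\star$ is at most*
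$$J^\star+\theta^2\sum_{t=0}^T(\lambda_t+\lambda_t'),\qquad\theta^2=\frac{c}{\beta N},$$
*where $c$ depends only on $\underline s,m_4,n_x,n_y$.*

## 5 Concluding remarks

Ambiguity in the sensor law gives the adversary a private channel to the state. Accounting for this channel yields a minimax controller with the online form used in [1]. Under the conditions of Theorem 2, a Gaussian floor of order $1/\lambda$ is necessary and sufficient to make the channel unprofitable. The exact value for a positive floor below the threshold remains open, as does the optimal controller under hard balls on the disturbances.

## Appendix: Proofs

### A.1 Proof of Proposition 1

(i) Write $\mathbb P_t$ as the law of $\varphi_t(\text{past},U)$, where $\varphi_t$ is Borel, $U$ is uniform on $[0,1]$, and the past includes the key. Define $\varphi_t'$ likewise. Fix $N$ and $\varepsilon>0$. Draw a *codebook* of independent uniform seeds $U_t^k,U_t'^l$ with $k,l\le N$.

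Consider the process in which stage $t$ picks $(k,l)$ uniformly and sets
$$w_{t-1}=\varphi_t(\text{past},U_t^k),\qquad v_t=\varphi'_t(\text{past},U_t'^l).$$
The selected seeds are independent and uniform, so this process has the same law as under $\gamma$. Call stage $t$ *good* if both of the following hold:

- the $N^2$ candidate values of $Cw_{t-1}+v_t$ are distinct;
- the two empirical laws of the candidates are within $\varepsilon$ of $\mathbb P_t$ and $\mathbb P_t'$ in $W_2$.

The stage-$t$ seeds are independent of the past. The first condition holds almost surely, because the laws have densities and $\ker C$ is a null set. The second holds with probability tending to one, because empirical laws converge in $W_2$. Hence the event $E_N$ that all stages are good satisfies $\Pr(E_N)\to1$.

For a fixed key and codebook, let $\gamma^N$ play the empirical laws before the first stage that is not good, and the nominal laws from that stage on. This policy needs only the inputs and outputs. Indeed, if it knows the past, it can compute
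$$y_t-C(Ax_{t-1}+Bu_{t-1})=Cw_{t-1}+v_t,$$
which is simply $y_0$ at $t=0$. At a good stage this identifies $(k,l)$, and hence $w_{t-1},v_t,x_t$. For fixed $\pi$, only finitely many histories occur before the switch. Assigning the nominal laws to all other histories gives $\gamma^N\in\Gamma$.

The trajectory under $\gamma^N$ agrees with the process above until the switch. Let $\mathcal C\ge0$ be the realized cost under $\gamma$. Averaging over the key and codebook gives, for every $K>0$,
$$\begin{aligned}
\sup_\Gamma J^\lambda(\pi,\cdot)\ge{}&\mathbb E\min(\mathcal C,K)-K\Pr(E_N^c)\\
&-\mathbb E\sum_t\big[\lambda_t(W_2(\mathbb P_t,\hat{\mathbb Q}_t)+\varepsilon)^2+\lambda'_t(W_2(\mathbb P'_t,\hat{\mathbb Q}'_t)+\varepsilon)^2\big].
\end{aligned}$$
Let $N\to\infty$, then $\varepsilon\to0$ and $K\to\infty$.

(ii) For each ball, of radius $\theta$, choose a law $\mathbb Q$ with a density within $\theta/2$ of the centre. Replace each law $\mathbb P$ of $\gamma$ by $(1-\kappa)\mathbb P+\kappa\mathbb Q$. By convexity of $W_2^2$, its squared distance to the centre is at most $(1-3\kappa/4)\theta^2$. The new cost is at least $(1-\kappa)^{2T+2}J_c(\pi,\gamma)$. For small $\varepsilon$, the construction in (i) therefore respects the balls. Take the same limits without penalties, and then let $\kappa\to0$. ∎

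### A.2 A cost identity

Let $\mathcal F_t$ be generated by the key and all variables up to time $t$. A *coupling* is an adapted sequence $(\hat g_t,\hat g_t')$ with two properties conditional on $\mathcal F_{t-1}$:

- $\hat g_t\sim\mathcal N(0,\hat\Sigma_t)$ and $\hat g'_t\sim\mathcal N(0,\hat\Sigma'_t)$;
- $(w_{t-1},\hat g_t)$, $(v_t,\hat g_t')$ and $n_t$ are independent.

It is *optimal* if the pairs $(w_{t-1},\hat w_{t-1}+\hat g_t)$ and $(v_t,\hat v_t+\hat g_t')$ attain the conditional Wasserstein distances. Optimal couplings can be selected measurably [19, Corollary 5.22].

For any adapted sequence $\bar x_t$, put $e_{-1}=0$, $\xi_0=x_0-\hat w_{-1}-h_{-1}$, and
$$\begin{gathered}
e_t=x_t-\bar x_t,\qquad p_t=u_t-k_t(\bar x_t),\qquad\zeta_t=v_t-\hat v_t,\\
\xi_{t+1}=w_t-\hat w_t-h_t(\bar x_t),\qquad e_t^-=Ae_{t-1}+\xi_t.
\end{gathered}$$
Evaluate $\ell_t$ at $z_t=(e_{t-1},\xi_t,\zeta_t,\hat g_t,\hat g_t')$.

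**Lemma 1.** *If these variables are square integrable, then*
$$J^\lambda\ge V_{-1}+\mathbb E\sum_{t=0}^T\ell_t+\mathbb E\sum_{t=0}^{T-1}\Big[|p_t|^2_{R+B^\top P_{t+1}B}+2p_t^\top B^\top P_{t+1}e^-_{t+1}\Big],\tag{12}$$
*with equality for an optimal coupling.*

*Proof.* The quadratic function $f_t(x,u,m)-V_t(x)$ and its gradient vanish at $(\bar x_t,k_t(\bar x_t),h_t(\bar x_t))$. With $m_t=w_t-\hat w_t$, it follows that
$$f_t(x_t,u_t,m_t)-V_t(x_t)=|e_t|^2_{Q-P_t}+|p_t|_R^2-\lambda_{t+1}|\xi_{t+1}|^2+|e^-_{t+1}+Bp_t|^2_{P_{t+1}}.$$
Similarly, $V_0(x_0)-\lambda_0|m_{-1}|^2=V_{-1}+|\xi_0|^2_{P_0-\lambda_0I}$. Since $\hat g_{t+1}$ is centred given $\mathcal F_t$,
$$\mathbb E\,W_2^2(\mathbb P_{t+1},\hat{\mathbb Q}_{t+1})\le\mathbb E|m_t-\hat g_{t+1}|^2=\mathbb E\big[|m_t|^2-|\xi_{t+1}|^2+|\xi_{t+1}-\hat g_{t+1}|^2\big].$$
Also $\mathbb E\,W_2^2(\mathbb P'_t,\hat{\mathbb Q}'_t)\le\mathbb E|\zeta_t-\hat g_t'|^2$. Both bounds are equalities for an optimal coupling. Summing over $t$ telescopes the $V_t$ and gives (12). ∎

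When $\bar x_t$ is produced by (4), under any controller,
$$e_t^-=Ae_{t-1}+\xi_t,\qquad\nu_t=Ce_t^-+\zeta_t+n_t,\qquad e_t=e_t^--L_t\nu_t.\tag{13}$$

**Integrability in the lower bounds.** In A.3 and A.7(c), we fix $\pi$ with $\sup_\Gamma J^\lambda(\pi,\cdot)<\infty$ and construct a keyed adversary. If its expected penalty is finite, its payoff is at most this supremum. This follows from Proposition 1 in A.3, and from averaging over the key in A.7(c).

In both constructions, $\xi,\zeta,e$ are square integrable regardless of $\pi$. If $u_0,\dots,u_{t-1}$ are square integrable, the penalties through stage $t$ are therefore integrable. Applying the payoff bound to the adversary that switches to nominal laws after stage $t$ shows that $u_t$ is square integrable. By induction, Lemma 1 applies.

### A.3 Proof of Theorem 1

**Upper bound.** Let $\mathcal Z$ be the convex set defined by $Z_t\succeq0$ and (6), and let $\mathcal A_t(Z)$ be the left side of (7). Define $Z^0\in\mathcal Z$ by taking $\xi=\hat g$, $\zeta=\hat g'$ and $e=0$. Then $\mathcal A_t(Z^0)\succ0$, so Slater's condition holds. If $\mathrm{val}<\infty$, the Lagrange multiplier theorem [20, §8.3] gives $\Omega_t\succeq0$ such that
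$$\sum_t\mathbb E_{Z_t}\ell_t+\sum_{t<T}\operatorname{Tr}(\Omega_t\mathcal A_t(Z))\le\mathrm{val}\qquad\text{for all }Z\in\mathcal Z.\tag{14}$$
By (8) and the generalized Schur complement,
$$\Omega_t\succeq[I\ \ {-L_t}]^\top\,\Omega_t^{11}\,[I\ \ {-L_t}].$$

Run $\pi^\star$ against an informed policy with finite expected penalty. This includes every policy in $\Gamma$, because $\pi^\star$ is affine. Take an optimal coupling and set $Z_t=\mathbb Ez_tz_t^\top$. The coupling properties give (6). By (13),
$$\operatorname{Tr}(\Omega_t\mathcal A_t(Z))\ge\mathbb E|e_t^--L_t\nu_t|^2_{\Omega_t^{11}}-\mathbb E|e_t|^2_{\Omega_t^{11}}=0.$$
Since $p=0$, Lemma 1 and (14) yield $J^\lambda(\pi^\star,\gamma)\le V_{-1}+\mathrm{val}$.

**Lower bound.** Fix a feasible $Z$ and a controller $\pi$ with finite worst-case payoff. By (6), a vector with law $\mathcal N(0,Z_t)$ satisfies
$$\xi=E_t\hat g+\alpha,\qquad\zeta=E_t'\hat g'+\alpha'$$
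for some matrices $E_t,E_t'$, where $\hat g$, $\hat g'$ and $(e,\alpha,\alpha')$ are independent. Replacing $Z$ by $(1-\varepsilon)Z+\varepsilon Z^0$ replaces $E_t$ by $(1-\varepsilon)E_t+\varepsilon I$, and likewise $E_t'$. These are invertible for all small $\varepsilon>0$. The objective is continuous, so we may assume invertibility.

Construct a Gaussian process recursively. Given $e_{t-1}$, draw $(\alpha_t,\alpha_t')$ from its conditional law using fresh auxiliary noise, and draw fresh $\hat g_t,\hat g_t'$. Then $z_t\sim\mathcal N(0,Z_t)$. For $t<T$, (7) shows that the law of $(e_t^-,\nu_t)$ admits a Gaussian decomposition
$$(e_t^-,\nu_t)=(e_t,0)+(r_t,\nu_t),$$
where $e_t\sim\mathcal N(0,\mathbb E_{Z_{t+1}}ee^\top)$ is independent of $(r_t,\nu_t)$. Draw $e_t$ from its conditional law given $(e_t^-,\nu_t)$, again using fresh auxiliary noise.

Let $\mathcal G_t$ be generated by $(r_s,\nu_s)_{s\le t}$. The stage-$t$ variables depend only on $e_{t-1}$ and fresh noise. By induction, $e_t$ and $e^-_{t+1}$ are independent of $\mathcal G_t$.

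Take all the auxiliary noise as the key. Put $\bar x_t=x_t-e_t$ and drive the plant by
$$x_0=\hat w_{-1}+h_{-1}+\xi_0,\qquad w_t=\hat w_t+h_t(\bar x_t)+\xi_{t+1},\qquad v_t=\hat v_t+\zeta_t.$$
Given the key and the past, the two noises of each stage are independent nondegenerate Gaussians. This is therefore an informed policy with densities.

With $\bar x_t^-$ defined by the second line of (4), we have $\bar x_t=\bar x_t^-+r_t$ and $y_t=C\bar x_t^-+\hat v_t+\nu_t$. Thus $y_t,u_t,\bar x_t$ and $p_t$ are $\mathcal G_t$-measurable, and the cross term in (12) has mean zero. Proposition 1 gives
$$\sup_\Gamma J^\lambda(\pi,\cdot)\ge V_{-1}+\sum_t\mathbb E_{Z_t}\ell_t.$$
Taking the supremum over $Z$ completes the proof, including when $\mathrm{val}=\infty$. ∎

### A.4 Proof of Proposition 2

(i) The Gelbrich penalty is at most the Wasserstein penalty relative to the Gaussian with the nominal moments, so the lower bound persists.

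The upper bound uses only conditional independence and the first two conditional moments of the coupling. For a noise $\omega$ with conditional moments $(\mu,\Sigma)$, take $Y$ optimal in (2). Let $\hat g$ be $Y^\top\Sigma^\dagger(\omega-\mu)$ plus an independent centred Gaussian with covariance $\hat\Sigma-Y^\top\Sigma^\dagger Y$. This variable has the required moments and attains $G^2$, so the proof applies unchanged.

(ii) Lemma 1 holds with the stated conventions because $\mathbb E\xi_0=0$. The added constraints hold at $Z^0$ and under every admissible adversary with an optimal coupling. This gives the upper bound.

In the lower bound, $(\zeta_t,\hat g_t')$ is now independent of the rest of $z_t$. Draw it, and also $(\xi_0,\hat g_0)$, afresh without using the key. After mixing with $Z^0$, the resulting Gaussian laws have the nominal means, are nondegenerate, and lie strictly inside their balls.

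In A.1, enlarge the candidate lists for these laws by their reflections about the mean. The empirical means are then exact, and the averaged laws are unchanged. The candidate outputs remain distinct almost surely, and the empirical laws still converge. For small $\varepsilon$, they lie in the balls at every good stage. ∎

### A.5 Uniform bounds

In A.5–A.7, Assumptions 1 and 3 hold. The letter $c$ denotes positive constants that depend only on the data listed in Theorem 2 and may change between occurrences. We enlarge $\bar\lambda$ as needed.

**Lemma 2.** *For $\lambda\ge\bar\lambda$, Assumption 2 holds and (9)–(11) have a unique solution with eigenvalues in $[\underline s/2,2\bar s]$. The matrices $P_t,L_t,M_t^{-1},\Theta_t,F_t,F_t'$ have norm at most $c$, and $\Theta_t\succeq-(c/\lambda)I$. The linear map (13) from $(\xi,\zeta,n)$ to $e$ has Euclidean operator norm at most $c$.*

*Proof.* Choose $K$ with $A_K=A+BK$ stable, and choose $\bar P\succeq Q_f$ with
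$$\bar P\succeq Q+K^\top RK+A_K^\top\bar PA_K+I.$$
Maximization over $m$ replaces $P=P_{t+1}$ by $\tilde P=P+P(\lambda I-P)^{-1}P$. If $P\preceq\bar P$ and $\lambda$ is large, then $\tilde P\preceq P+(c/\lambda)I$. Testing $u=Kx$ gives $P_t\preceq\bar P$ by induction. Testing $u=0$ gives $S_t\succeq-(c/\lambda)I$.

Take any covariances in the stated range. Comparison with a fixed stable predictor, which exists by detectability, gives $(\underline s/2)I\preceq X_t^-\preceq cI$. Hence $L_t$ and $M_t^{-1}=I+X_t^-C^\top(\Sigma_t'+\sigma^2I)^{-1}C$ are bounded. Also
$$AM_tX_t^-(AM_t)^\top\preceq X_{t+1}^--(\underline s/2)I\preceq\tau^2X_{t+1}^-$$
for a constant $\tau<1$. Any product of $k$ consecutive matrices $AM_t$ thus has norm at most $c\tau^k$. Summing geometric series gives the bounds on $\Theta_t,F_t,F_t'$ and on (13).

Along a segment of covariance sequences, the derivative of (9) satisfies
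$$\dot X^-_{t+1}=A\big(M_t\dot X_t^-M_t^\top+L_t\dot\Sigma_t'L_t^\top\big)A^\top+\dot\Sigma_{t+1}.$$
The same decay bounds $\dot X_t^-$, then $\dot L_t$, and then, by differentiating (10), $\dot\Theta_t,\dot F_t,\dot F_t'$. Each is at most $c$ times the largest norm of $\dot\Sigma_s,\dot\Sigma_s'$. The right side of (11) is therefore within $c/\lambda$ of the nominal covariances and is $(c/\lambda)$-Lipschitz in the maximum norm. For large $\lambda$, it is a contraction of the stated set into itself. ∎

### A.6 Bias of the Kalman filter

Use the solution of Lemma 2. In (13), suppose $\xi_t=g_t+\delta_t$ and $\zeta_t=g_t'+\delta_t'$, with all variables square integrable and adapted to a filtration $\mathcal H_t$. Assume that:

- $(g_t,g_t')\sim\mathcal N(0,\Sigma_t)\times\mathcal N(0,\Sigma_t')$ is independent of $\mathcal H_{t-1}$;
- $n_t$ is independent of $(\mathcal H_{t-1},g_t,g_t',\delta_t,\delta_t')$.

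Put $d_t=\mathbb E[e_t\mid\nu_0,\dots,\nu_t]$ and $\bar\delta_t=(\delta_t,\delta_t')$.

**Lemma 3.** *(i) If each $\bar\delta_t$ is $\mathcal H_{t-1}$-measurable, then $\|d\|\le c\|\bar\delta\|$. (ii) If $\sigma>0$, then $\|d\|\le(c/\sigma)\|\bar\delta\|$ without that restriction.*

*Proof.* Let $\mathbb Q$ be the law of the input $(\xi,\zeta,n)$ when $\bar\delta=0$. Under $\mathbb Q$, the innovations are independent Gaussians, and $e_t$ is independent of $\nu_0,\dots,\nu_t$. Hence
$$e_t=\sum_{s>t}E_{ts}\epsilon_s,$$
where $\epsilon_0,\dots,\epsilon_T$ are the normalized innovations and $\epsilon_{T+1}$ is a further independent standard Gaussian vector. By Lemma 2, the stacked covariance of $e$ has norm at most a constant $c_0$.

For Borel functions $\alpha_t(\nu_0,\dots,\nu_t)$, put $\beta_s=\sum_{t<s}E_{ts}^\top\alpha_t$. Then
$$\sum_t\alpha_t^\top e_t=\sum_s\beta_s^\top\epsilon_s,\qquad\sum_s|\beta_s|^2\le c_0\sum_t|\alpha_t|^2.$$
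Each $\beta_s$ depends only on $\epsilon_0,\dots,\epsilon_{s-1}$, so successive conditioning gives
$$\mathbb E_{\mathbb Q}\exp\sum_t\Big(\alpha_t^\top e_t-\frac{c_0}{2}|\alpha_t|^2\Big)\le1.$$
Apply the entropy inequality $\mathbb E_{\mathbb P}\phi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^\phi$ [21] with $\alpha_t=\mathbb E_{\mathbb P}[e_t\mid\nu_0,\dots,\nu_t]/c_0$. Every square-integrable input law $\mathbb P$ then satisfies
$$\sum_t\mathbb E_{\mathbb P}\big|\mathbb E_{\mathbb P}[e_t\mid\nu_0,\dots,\nu_t]\big|^2\le2c_0\,\mathrm{KL}(\mathbb P\|\mathbb Q).\tag{15}$$

Suppose each Gaussian input, of covariance $\Sigma$, is shifted by a vector $m$ determined before it is drawn. The chain rule and convexity of relative entropy bound $\mathrm{KL}(\mathbb P\|\mathbb Q)$ by the sum of the terms $\frac12\mathbb E|m|^2_{\Sigma^{-1}}$. With (15), this proves (i).

For (ii), feed (13) with the alternative input
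$$\big(g_t+A\delta_{t-1},\ \ g_t',\ \ n_t+C\delta_t+\delta_t'\big),\qquad\delta_{-1}=0.$$
By induction, it produces the same innovations and the errors $e_t-\delta_t$. Each shift is now determined before its Gaussian is drawn, so the relative entropy is at most $c\sigma^{-2}\|\bar\delta\|^2$. By (15), $\|d\|\le\|\delta\|+(c/\sigma)\|\bar\delta\|$. Since $\sigma\le1$, this proves (ii). ∎

### A.7 Proof of Theorem 2

Run (4) with gains (9) alongside an arbitrary controller. Given a coupling, put
$$g_t=D_t\hat g_t,\qquad\delta_t=\xi_t-g_t,\qquad a_t=\mathbb E[\delta_t\mid\mathcal F_{t-1}],$$
and define the primed variables likewise. Let $H_t=M_t^\top\Theta_tL_t$. We use three identities:
$$\begin{gathered}
|e_{t-1}|^2_{Q-P_{t-1}}+|e_t^-|^2_{P_t}=|e_{t-1}|^2_{S_{t-1}}+2\xi_t^\top P_tAe_{t-1}+|\xi_t|^2_{P_t},\\
\sum_{t<T}|e_t|^2_{S_t}=\sum_{t\le T}\big(|e_t|^2_{\Theta_t}-|M_tAe_{t-1}|^2_{\Theta_t}\big),\\
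|\xi_t|^2_{F_t}-\lambda|\xi_t-\hat g_t|^2=|\hat g_t|^2_{F_tD_t}-|\delta_t|^2_{\lambda I-F_t}.
\end{gathered}$$
The last has a primed counterpart for $\zeta_t$. Substitute $e_t=M_tAe_{t-1}+M_t\xi_t-L_t(\zeta_t+n_t)$ and use conditional independence. This gives
$$V_{-1}+\mathbb E\sum_t\ell_t=J^\circ+\mathcal R,\tag{16}$$
where
$$\mathcal R=\mathbb E\sum_t\Big[2(F_ta_t-H_ta_t')^\top Ae_{t-1}-2a_t^\top H_ta_t'-|\delta_t|^2_{\lambda I-F_t}-|\delta_t'|^2_{\lambda I-F_t'}\Big].$$

**(a)** Under $\gamma^\circ$, take the coupling with $\bar\delta=0$. Then $e_{t+1}^-$ is centred and independent of $\nu_0,\dots,\nu_t$, which determine $I_t$. By (12) and (16), $J^\lambda(\pi,\gamma^\circ)\ge J^\circ$ for every $\pi$.

Under $\pi^\circ$ and any $\gamma\in\Gamma$, an optimal coupling gives $J^\lambda=J^\circ+\mathcal R$. Lemma 2 yields $\|e\|\le c(\sqrt T+\|\bar\delta\|)$. Therefore
$$\mathcal R\le c\sqrt T\,\|\bar\delta\|-(\lambda-c)\|\bar\delta\|^2\le c_1T/\lambda.$$

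**(b)** For $\gamma\in\Gamma$, the vectors $a_t,a_t'$ are functions of $I_{t-1}$, and hence of $\nu_0,\dots,\nu_{t-1}$. We may thus replace $e_{t-1}$ by $d_{t-1}$ in $\mathcal R$. Lemma 3(ii) gives $\mathcal R\le(c_2/\sigma-\lambda)\|\bar\delta\|^2\le0$. Together with (a), this proves
$$J^\lambda(\pi^\circ,\gamma)\le J^\circ\le J^\lambda(\pi,\gamma^\circ)\qquad\text{for all }\pi\in\Pi,\ \gamma\in\Gamma.$$

**(c)** The adversary will send itself one bit about the estimation error every $n_x+1$ stages.

*Step 1: a parity relation.* Let $\tilde x_t=\sum_{s\le t}A^{t-s}\xi_s$. Choose a nonzero row of $C$, and let $\eta_t$ be the corresponding coordinate of $C\tilde x_t+\zeta_t+n_t$. Set $\eta_t=0$ for $t<0$. Since $\tilde x_t-e_t^-=\sum_{s<t}A^{t-s}L_s\nu_s$, the number $\eta_t$ can be computed from $I_t$.

Let $\sum_i\chi_is^i$ be the characteristic polynomial of $A$, and let $\mathcal T$ be the set of multiples of $n_x+1$ in $[0,T-1]$. Then $|\mathcal T|\ge T/(n_x+1)$. For $t\in\mathcal T$, the Cayley–Hamilton theorem gives
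$$\rho_t:=\sum_{i=0}^{n_x}\chi_i\eta_{t-n_x+i}=\sum_{j\in\mathcal W_t}q_j^\top\omega_j+\tilde n_t.$$
Here the $\omega_j$, $j\in\mathcal W_t$, are those of $\xi_{t-n_x+1},\dots,\xi_t$ and $\zeta_{t-n_x},\dots,\zeta_t$ that occur with a coefficient $q_j\ne0$. These coefficients come from a finite list determined by $(A,C)$. The variable $\tilde n_t$ is a linear function of the noise floor, with variance at most $\sigma^2|\chi|^2$.

The sets $\mathcal W_t$ are disjoint. For $t\in\mathcal T$, the variable $\xi_t$ belongs to $\mathcal W_t$, while $\xi_{t+1}$ belongs to none of them.

*Step 2: the bit.* Since $Q,Q_f\succ0$, Lemma 2 gives $F_{t+1}\succeq I/c$ for large $\lambda$. The inverses of $M_t$ and $\Sigma_t$ are bounded, and $A\ne0$. Hence there are unit vectors $\phi_t,\psi_t$ with
$$\phi_t^\top F_{t+1}AM_t\Sigma_t\psi_t\ge1/c.$$
Draw independent $g_t\sim\mathcal N(0,\Sigma_t)$ and $g_t'\sim\mathcal N(0,\Sigma_t')$, and put $b_t=\operatorname{sign}(\psi_t^\top g_t)$. Because $\mathbb E[b_tg_t]=\sqrt{2/\pi}\,\Sigma_t\psi_t/(\psi_t^\top\Sigma_t\psi_t)^{1/2}$,
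$$\phi_t^\top F_{t+1}AM_t\,\mathbb E[b_tg_t]\ge1/c.\tag{17}$$

*Step 3: the policy.* Fix $\Delta>0$. The key consists of independent variables $\kappa_j$, uniform on $[0,\Delta)$. For $j\in\mathcal W_t$, let $\omega_j$ be its Gaussian draw plus $U_jq_j/|q_j|^2$, where $U_j\in[-\Delta/2,\Delta/2)$ is determined by
$$q_j^\top\omega_j\equiv\begin{cases}\kappa_j+b_t\Delta/4&\text{if }\omega_j\text{ is }\xi_t,\\ \kappa_j&\text{otherwise}\end{cases}\pmod\Delta.$$
At time $t\in\mathcal T$, the adversary computes
$$\hat b_t=\sin\Big(\frac{2\pi}\Delta\Big(\rho_t-\sum_{j\in\mathcal W_t}\kappa_j\Big)\Big)=b_t\cos\frac{2\pi\tilde n_t}\Delta$$
and sets $\xi_{t+1}=g_{t+1}+\Delta\hat b_t\phi_t$. All remaining noises equal their Gaussian draws. For each key this is a policy in $\Gamma$. The draws define a coupling with $|\bar\delta_t|\le c\Delta$.

*Step 4: the payoff.* Average over the key. The $U_j$ are then independent, centred and uniform, and are independent of $(g,g',n)$. In the first term of $\mathcal R$, the tower property replaces $a_t,a_t'$ by $\delta_t,\delta_t'$. The $U_j$ of stage $t$ are independent of $e_{t-1}$ and contribute zero to that term.

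Both $\tilde n_t$ and $e_t-M_tg_t$ are functions of variables independent of $g_t$, and $\mathbb Eb_t=0$. Consequently,
$$\mathbb E[\hat b_te_t]=\mathbb E\Big[\cos\frac{2\pi\tilde n_t}{\Delta}\Big]\,M_t\,\mathbb E[b_tg_t].$$
If $\Delta\ge2\pi\sigma|\chi|$, the cosine has mean at least $e^{-1/2}$. By (17),
$$\mathcal R\ge T\Delta/c-c\lambda T\Delta^2.$$

It remains to bound what the controller can recover. Since $p_t$ is a function of $\nu_0,\dots,\nu_t$ and $R\succ0$, the last sum in (12) is at least
$$-c\sum_t\mathbb E\big|\mathbb E[e_{t+1}^-\mid\nu_0,\dots,\nu_t]\big|^2\ge-c\big(\|d\|^2+\|\bar\delta\|^2\big).$$
Let $\mathcal H_t$ be generated by all the $U_j$ and by $(g_s,g_s',n_s)_{s\le t}$. Then $\bar\delta_t$ is $\mathcal H_{t-1}$-measurable, so Lemma 3(i) gives $\|d\|^2\le cT\Delta^2$. For every $\pi$, we conclude that
$$\sup_\Gamma J^\lambda(\pi,\cdot)\ge J^\circ+T\big(\Delta/c-c\lambda\Delta^2\big).$$
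Fix this $c$ and choose $\Delta=1/(2c^2\lambda)$. The excess is $T/(4c^3\lambda)$, and the requirement on $\Delta$ becomes $\lambda\sigma\le c_3:=1/(4\pi c^2|\chi|)$.

**(d)** The policy $\gamma^\circ$ shows that the max–min value is at least $J^\circ$. Conversely, fix $\gamma\in\Gamma$. Define $\bar x_t=\mathbb E[x_t\mid I_t]$ and $u_t=k_t(\bar x_t)$ recursively, and apply Lemma 1 with an optimal coupling.

Subtract the conditional means from $\xi_t,\zeta_t$ to obtain $\xi_t^\circ,\zeta_t^\circ$. Let $e^\circ$ solve (13) with input $(\xi^\circ,\zeta^\circ,n)$. By induction, $x_t-e_t^\circ$ is a function of $I_t$. Since $S_t\succeq0$, this gives $\mathbb E|e_t|^2_{S_t}\le\mathbb E|e_t^\circ|^2_{S_t}$.

The subtracted means are functions of $I_{t-1}$, so they are orthogonal to $e_{t-1}$. Their contribution to $\mathbb E\ell_t$ is nonpositive because $\lambda I\succ P_t$. Thus $\mathbb E\ell_t$ can only increase when $(e,\xi,\zeta)$ is replaced by $(e^\circ,\xi^\circ,\zeta^\circ)$. For these variables, (16) holds with $a=a'=0$, so $\mathcal R\le0$. Hence $J^\lambda\le J^\circ$. ∎

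### A.8 Proofs of Proposition 3 and Corollary 1

By Proposition 2(i), the cost of $\pi^\star$ minus the expected Gelbrich penalty is at most $J^\star$ for every informed policy. This proves Proposition 3.

For the corollary, let $(\mu,\Sigma)$ and $(\hat\mu,\hat\Sigma)$ be the true and nominal moments of one noise. The matrix $X=\Sigma^{1/2}-\hat\Sigma^{1/2}$ satisfies $\Sigma^{1/2}X+X\hat\Sigma^{1/2}=\Sigma-\hat\Sigma$. Taking the inner product with $X$ gives $\sqrt{\underline s}\,\|X\|_F\le\|\Sigma-\hat\Sigma\|_F$. Choosing $Y=\Sigma^{1/2}\hat\Sigma^{1/2}$ in (2) yields
$$G^2\le|\mu-\hat\mu|^2+\|\Sigma-\hat\Sigma\|_F^2/\underline s.$$
The sample second moment about $\mu$ has mean squared Frobenius error at most $m_4/N$, and $\mathbb E|\hat\mu-\mu|^4\le3m_4/N^2$. Hence $\mathbb EG^2\le c/N$. Apply Markov's inequality to the penalty-weighted sum of the squared distances, and then apply Proposition 3. ∎
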